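\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Po}{\mathrm{Po}}

\begin{document}

\title{The U-Shape of Random Vote Delegation Ends at Order $n^2\log n$ Delegators in Large Poisson Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson number of voters, with mean $n$, independently favor one of two alternatives with probability $p\in(\frac12,1)$, and each of $m$ delegators hands a vote to a uniformly random voter. Gersbach, Mamageishvili and Schneider conjectured that the winning probability of the ex-ante majority first falls and then rises in $m$. We show that this is false for every $n$ and $p$: from some point on, every second delegator hurts the majority. We then determine how much of the conjecture survives. For fixed $p$ and large $n$, the probability falls until $m=\lambda(p)n+O(1)$, rises until $m\sim\frac83p(1-p)n^2\log n$, and zigzags forever afterwards. The constant $\lambda(p)$ is explicit, and $1-\lambda(p)$ is the best error exponent that holds uniformly in $m$. If the number of delegators is Poisson too, the U-shape in its mean holds on the whole half-line, again for fixed $p$ and large $n$.
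\end{abstract}

\onehalfspacing

\section{Introduction}

\subsection{Motivation and Results}

On a blockchain, a stakeholder who delegates a vote often knows nothing about the preferences of the recipient. \citet{GMS} model this by letting each of $m$ delegators choose a voter uniformly at random. They prove that the ex-ante majority is worse off than if the delegators had abstained, and that the loss disappears as $m\to\infty$. This leaves open what one more delegator does, which is the question facing anyone who must choose between delegating and abstaining.

Their paper ends with a conjectured answer, based on computations. When the number of voters is Poisson with mean $n$, the majority's winning probability should be U-shaped in $m$, that is, first decreasing and then increasing. They single out a weaker statement, that it increases for all large $m$, because this would support an equilibrium in which all delegators on the majority's side delegate.

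We settle both statements and find the largest range on which they can be saved in large electorates. Throughout, each voter favors the majority's alternative with a fixed probability $p\in(\frac12,1)$. There are four main results.

First, even the weaker statement is false for every $n$ and $p$. For all large $m$, an additional delegator helps the majority if $m$ is odd and hurts it if $m$ is even. The same is true for every turnout distribution that has full support and is eventually nonincreasing.

Second, for large $n$ we describe the entire sequence. It decreases up to $\lambda n+O(1)$ delegators, where $\lambda=\lambda(p)<1$ is explicit. It then increases up to
\[
\tfrac83\,p(1-p)\,n^2\Big(\log\big(\tfrac83\,n\log n\big)+o(1)\Big)
\]
delegators, and it alternates from there on. The conjecture thus holds on a very long initial range, which fits the computations that suggested it.

Third, the same constant governs the worst case. \citet{GMS} show that the minority's chance of winning tends to zero as $n\to\infty$, however $m$ depends on $n$. We show that this chance is always at most $e^{-(1-\lambda)n}$, and that for large $n$ the bound is attained up to a polynomial factor.

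Fourth, the conjecture can be repaired. If the number of delegators is Poisson with mean $\mu$, the winning probability is eventually increasing in $\mu$ for every $n$, and it is U-shaped for large $n$.

As a consequence of the first result, when the numbers of potential delegators are known, at least one favors the minority, and sufficiently many favor the majority, the proposed equilibrium does not exist in pure strategies.

\subsection{Application to Information Aggregation}

As in \citet{GMS}, one may read $p$ as the probability that a voter's independent signal points to the correct alternative. Our results then describe the accuracy of a jury of mean size $n$ to which $m$ uninformed members delegate.

For a simple illustration, take exactly three jurors. Delegation matters only if they split two to one. With one delegator, the dissenter prevails if she receives the extra vote and then wins the coin toss, which has probability $1/6$. With two delegators she needs both votes, which has probability $1/9$. With three delegators the probability is $4/27$. Accuracy therefore goes down, up, and down again.

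One would expect a random jury size to wash out this parity effect. Our second result says that in a large Poisson jury it does so up to order $n^2\log n$ delegators, and no further. Our third result gives the optimal exponent in a jury theorem that has to hold for every number of delegators.

\section{Related Literature}

The closest work is \citet{GMS}, from which we take the model and the conjecture. \citet{GSS} allow unequal voting weights and prove limit results for many voters and for many delegators. \citet{GMSb} study costly voting against a fixed group of misbehaving agents. In their model the number of delegators is Poisson, as in our repair. To our knowledge, the conjecture has remained open, and neither the turning points nor the uniform error exponent were known.

\citet{KMP} and \citet{Berinsky} compare delegation with direct voting when voters differ in competence. \citet{Mooers} study equilibrium delegation to randomly assigned experts. In our setting all voters are alike, and the object of study is the sign of the effect of a single delegation.

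Several tools are borrowed. Our comparison of pivotal events follows the ideas behind the magnitude and offset theorems of \citet{Myerson}. That paper also contains the exponent $1-2\sqrt{p(1-p)}$ for close races without delegation. The calculation in Lemma~\ref{lem:increment} is a relative of the ballot theorem, and our upper bound on the error uses the gambler's ruin formula; see \citet{Feller} for both. The last step in the proof of Theorem~\ref{thm:poisson} is the classical argument that Poisson averaging does not create sign changes \citep{Karlin}.

\section{Model}

There are two alternatives, $A$ and $B$. The number of voters equals $i$ with probability $F(i)$. Independently, each voter favors $A$ with probability $p\in(\frac12,1)$ and $B$ with probability $q=1-p$. Each of $m\ge0$ delegators independently gives one vote to a uniformly random voter, and there is no cap. Voters cast their own and all received votes for the alternative they favor. The alternative with more votes wins. A fair coin decides if there is a tie or if there are no voters.

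Let $P_m$ be the probability that $A$ wins, and let
\[
\Delta_m=P_{m+1}-P_m .
\]
The case $m=0$ is conventional voting. We write $\Po_n(i)=e^{-n}n^i/i!$. For $F=\Po_n$, our $P_m$ is the quantity $P(n,p,m)$ of \citet{GMS}, and their conjecture says that $\Delta_m$ changes sign only once.

For an integer $K\ge2$, we call $F$ \emph{$K$-regular} if
\[
0<F(i+1)\le K F(i)\quad\text{for } i\ge1,\qquad F(i+1)\le F(i)\quad\text{for } i\ge K .
\]
Every eventually nonincreasing distribution with full support is $K$-regular for some $K$. For $\Po_n$ we can take $K=\max\{2,\lceil n\rceil\}$.

We use the constants
\[
\theta=\tfrac12\log\frac pq,\qquad \beta=2\sqrt{pq}=\frac1{\cosh\theta}.
\]
Let $t>0$ be the unique solution of $3t+\sinh 2t=\theta$, and put
\begin{equation}\label{eq:lambda}
\lambda=\lambda(p)=\beta\,\cosh t\; e^{2\sinh^2t}.
\end{equation}
We show in Lemma~\ref{lem:phi} that $\beta<\lambda<1$. For $p=0.6$, $0.75$ and $0.9$, the values of $\lambda$ are about $0.984$, $0.892$ and $0.676$.

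The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. All asymptotic statements are for fixed $p$.

\section{Results}

We begin with two small cases. Table~\ref{tab} shows how likely it is that delegation makes the smaller party win.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$m$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
two voters against one & $\frac16$ & $\frac19$ & $\frac4{27}$ & $\frac19$ & $\frac{31}{243}$ & $\frac{73}{729}$\\ \hline
three voters against one & $0$ & $\frac1{32}$ & $\frac1{64}$ & $\frac7{256}$ & $\frac1{64}$ & $\frac{173}{8192}$\\ \hline
\end{tabular}
\caption{Probability that the smaller party wins with $m$ delegators.}
\label{tab}
\end{table}

The rows zigzag in opposite phases. A delegated vote that creates a tie tends to help the smaller party, and one that breaks a tie tends to help the larger party. With random turnout both effects are present for every $m\ge1$, and the task is to compare them.

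\subsection{Failure of the Conjecture}

\begin{theorem}\label{thm:fail}
There is a constant $C_0=C_0(p)$ such that, for every $K$-regular $F$ and every $m\ge C_0K^2\log K$,
\[
P_{m+1}<P_m\quad\text{if $m$ is even},\qquad P_{m+1}>P_m\quad\text{if $m$ is odd}.
\]
In particular, $P(n,p,m)$ is not eventually increasing in $m$ for any $n>0$ and $p\in(\frac12,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The reason is that many delegators amplify the lead of the larger party, so that the smallest leads account for almost all ties. The smallest lead is one voter if turnout is odd and two voters if it is even. Odd turnouts therefore come to dominate, even if both parities are equally likely ex ante.

Some assumption on $F$ is needed, since the parity effect alone does not rule out eventual monotonicity.

\begin{example}\label{ex}
Suppose that there are three or six voters, each with positive probability. A lead of one among three is amplified at the same rate as a lead of two among six, and $P_m$ is strictly increasing for all large $m$. This is verified after Lemma~\ref{lem:increment}.
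\end{example}

\subsection{The Range of the U-Shape}

The next theorem is our main result.

\begin{theorem}\label{thm:range}
Fix $p$ and let $F=\Po_n$. For all sufficiently large $n$, there are integers $m_1<m_2$, with $m_2$ even, such that
\begin{enumerate}
\item[(i)] $P_0>P_1>\dots>P_{m_1}$;
\item[(ii)] $P_{m_1}\le P_{m_1+1}<P_{m_1+2}<\dots<P_{m_2}$;
\item[(iii)] $P_{m_2}\ge P_{m_2+1}$, and for every $m>m_2$ the difference $\Delta_m$ is negative if $m$ is even and positive if $m$ is odd.
\end{enumerate}
As $n\to\infty$,
\[
m_1=\lambda n+O(1),\qquad m_2=\tfrac83\,pq\,n^2\Big(\log\big(\tfrac83\,n\log n\big)+o(1)\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Thus the conjecture is true on $\{0,\dots,m_2\}$, and the order $K^2\log K$ in Theorem~\ref{thm:fail} cannot be lowered. The table in \citet{GMS} has $n=20$, $p=0.6$ and $m\le300$. For these parameters the two formulas, without error terms, give about $20$ and $1300$. These figures are only indicative, as the theorem concerns large $n$.

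\subsection{Asymptotic Behavior of the Worst Case}

Proposition~2 of \citet{GMS} states that $P(n,p,m)\to1$ as $n\to\infty$, with $m$ allowed to depend on $n$. We find the best exponential rate in this statement.

\begin{theorem}\label{thm:rate}
For every $F$ and every $m$,
\[
1-P_m\le\sum_{i\ge0}F(i)\lambda^i .
\]
For $F=\Po_n$ the right-hand side is $e^{-(1-\lambda)n}$. In that case, for all sufficiently large $n$, the minimum of $P_m$ over all $m\ge0$ is attained at $m_1$, and
\[
1-P_{m_1}\ge n^{-C}e^{-(1-\lambda)n}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Under conventional voting, Chernoff's bound gives $1-P_0\le e^{-(1-\beta)n}$. Since $\lambda>\beta$, the worst number of delegators multiplies the minority's chance by a factor exponential in $n$.

\subsection{A Random Number of Delegators}

Now let the number of delegators be Poisson with mean $\mu$, independently of the voters. Then $A$ wins with probability $\bar P(\mu)=\sum_m\Po_\mu(m)P_m$.

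\begin{theorem}\label{thm:poisson}
\begin{enumerate}
\item[(i)] There is $C_1=C_1(p)$ such that $\bar P'(\mu)>0$ for every $K$-regular $F$ and every $\mu\ge C_1K$.
\item[(ii)] Fix $p$ and let $F=\Po_n$ with $n$ sufficiently large. Then there is $\mu_1>0$ such that $\bar P$ is strictly decreasing on $[0,\mu_1]$ and strictly increasing on $[\mu_1,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Strategic Delegation}

\citet{GMS} describe a delegation game informally, and we formalize it as follows. Besides the voters, there are $m_A\ge1$ agents who prefer $A$ and $m_B\ge1$ agents who prefer $B$. Both numbers are common knowledge. These agents simultaneously choose between abstaining and delegating at random, and each maximizes the winning probability of her preferred alternative. We say that an equilibrium has \emph{full majority delegation} if all $m_A$ supporters of $A$ delegate.

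\begin{proposition}\label{prop:game}
\begin{enumerate}
\item[(i)] If $F$ is $K$-regular and $m_A\ge C_0K^2\log K+1$, no pure Nash equilibrium has full majority delegation.
\item[(ii)] In the setting of Theorem~\ref{thm:range}, a pure Nash equilibrium with full majority delegation exists if $m_1<m_A<m_2$, and does not exist if $m_A\ge m_2+2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Nonexistence holds for both parities of $m_A$. The proposition makes no claim about mixed equilibria, in which the number of delegated votes is random.

\section{Discussion and Conclusion}

In a large Poisson electorate, additional delegators first hurt the majority, then help it, and finally do each in turn. The first turning point marks the most dangerous level of delegation, and it lies below the expected number of voters. The second marks the end of the conjectured U-shape.

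The oscillations beyond the second point are very small, and Poisson uncertainty about the number of delegators removes them. They matter for costless individual decisions, which depend only on the sign of $\Delta_m$.

We have not quantified how large $n$ must be in Theorem~\ref{thm:range}. We also do not know whether the U-shape in Theorem~\ref{thm:poisson}(ii) holds for every $n$.

\clearpage
\appendix
\section{Proofs}\label{app}

We use the inequality of \citet{Hoeffding} in the following form: a sum of $r$ independent $\pm1$ variables falls at least $ar$ below its mean with probability at most $e^{-ra^2/2}$.

Suppose the two parties have $k>l\ge1$ voters. Write
\[
N=k+l,\qquad d=k-l,\qquad u=\frac dN,\qquad h=\frac{m-d}2,\qquad j=\frac{m+d}2,
\]
and $b(N,d)=2^{-N}\binom N{(N+d)/2}$. A tie after $m$ delegations is possible exactly when
\[
1\le d\le\min\{m,N-2\}\quad\text{and}\quad N\equiv d\equiv m \pmod 2 .
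\]
We then call $(N,d)$ \emph{admissible for $m$}. The tie has probability
\begin{equation}\label{eq:tau}
\tau_m=\binom mh\Big(\frac kN\Big)^h\Big(\frac lN\Big)^j=b(m,d)\,(1-u^2)^{m/2}\Big(\frac{1-u}{1+u}\Big)^{d/2}.
\end{equation}
For other pairs $\tau_m=0$. Define
\begin{align}
w(N,d)&=F(N)\binom Nk(p^kq^l-p^lq^k)=2F(N)\beta^Nb(N,d)\sinh(\theta d),\notag\\
W_m(N,d)&=\tfrac d2\,w(N,d)\,\tau_m=F(N)\beta^N\,b(N,d)\,d\sinh(\theta d)\,\tau_m .\label{eq:W}
\end{align}
Finally, with sums over admissible pairs, let
\[
U_m=\sum_{N,d}\frac{W_m(N,d)}N,\qquad V_m=\sum_{N,d}\frac{W_m(N,d)}m .
\]
Both sums are at most $1$, and $U_0=0$.

\begin{lemma}\label{lem:increment}
Let $f_m(N,d)$ be the probability that the smaller party wins. Then
\begin{equation}\label{eq:loss}
P_0-P_m=\sum_{k>l\ge1}w(N,d)f_m(N,d)
\qquad\text{and}\qquad
\Delta_m=U_m-V_{m+1}.
\end{equation}
\end{lemma}

\begin{proof}
Delegation does not change the winning probabilities if the parties have equal size or one is empty. Pairing each other realization with its mirror image, as in \citet{GMS}, gives the first identity.

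If $m\equiv d \pmod 2$, vote $m+1$ matters only when it breaks a tie. Hence
\[
f_{m+1}-f_m=\tau_m\Big(\frac lN-\frac12\Big)=-\frac{d\,\tau_m}{2N}.
\]
Otherwise it matters only when it creates a tie. Given this tie, the smaller party received $d$ more of the $m+1$ delegated votes than the larger one. By exchangeability, the probability that it received the last vote exceeds the probability that it did not by $d/(m+1)$. Its winning probability rises by $\frac12$ in the first case and falls by $\frac12$ in the second. Hence
\[
f_{m+1}-f_m=\frac{d\,\tau_{m+1}}{2(m+1)}.
\]
Multiplying by $-w$ and summing gives the second identity.
\end{proof}

In Example~\ref{ex}, the relevant pairs are $(3,1)$, $(6,2)$ and $(6,4)$. By \eqref{eq:tau}, for both parities of $m$, the sum $U_m$ has order $m^{-1/2}(8/9)^{m/2}$ and $V_{m+1}$ has order $m^{-3/2}(8/9)^{m/2}$. So $\Delta_m>0$ for large $m$.

We next collect three estimates.

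\begin{lemma}\label{lem:est}
Let $F$ be $K$-regular and $m\ge1$.
\begin{enumerate}
\item[(a)] The map $(N,d)\mapsto(N+1,d+1)$ is a bijection from the pairs admissible for $m$ to the pairs admissible for $m+1$ with lead at least two. The ratio
\[
\rho=\frac{W_{m+1}(N+1,d+1)/(m+1)}{W_m(N,d)/N}
\]
satisfies, with $\sigma_d=\frac{(d+1)\sinh(\theta(d+1))}{d\sinh(\theta d)}$,
\begin{align}
\rho&=\frac{(N+1)F(N+1)}{F(N)}\cdot\frac{\beta\sigma_d}2\cdot\frac l{(k+1)(j+1)}\cdot\frac{(1+1/k)^h}{(1+1/N)^{m+1}}\label{eq:rho}\\
&\le\frac4m\cdot\frac{(N+1)F(N+1)}{F(N)}.\notag
\end{align}
\item[(b)] We have $W_m(N,d)\le F(N)\beta^Nd\,e^{\theta d-md^2/(2N^2)}$. For odd $m$ and odd $N\ge3$,
\[
W_m(N,1)\ge\frac c{Nm}F(N)\beta^Ne^{-m/(N+1)^2}.
\]
\item[(c)] There is $\varepsilon=\varepsilon(p)\in(0,\frac14]$ with the following property. If $\varepsilon T\ge K+1$ and $M$ is an odd integer in $[\varepsilon T,2\varepsilon T]$, then
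\[
\sum_{N>T}\sum_dW_m(N,d)\le Ce^{-cT}F(M)\beta^M .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map sends $(k,l,h,j)$ to $(k+1,l,h,j+1)$, and \eqref{eq:rho} follows from \eqref{eq:tau} and \eqref{eq:W}. For the bound, use $\sigma_d\le4\cosh\theta=4/\beta$, $l\le k$ and $j\ge m/2$. The last factor in \eqref{eq:rho} is at most $1$, because $1+1/k\le(1+1/N)^2$ and $2h\le m$.

(b) The upper bound follows from $\tau_m\le e^{-mu^2/2}$. For the lower bound, use $b(r,1)\ge1/(r+1)$ for odd $r$, the inequality $(N-1)/(N+1)\ge\frac12$, and
\[
(1-N^{-2})^{m/2}\ge e^{-m/(2(N^2-1))}\ge e^{-m/(N+1)^2}.
\]

(c) Let $\delta=p-\frac12$. Given $N$ voters, $A$ leads by at most $\delta N$ with probability at most $e^{-\delta^2N/2}$. If $d>\delta N$ and the pair is admissible, then $m\ge d$ gives $\tau_m\le e^{-mu^2/2}\le e^{-\delta^3N/2}$. Therefore
\[
\sum_dW_m(N,d)\le NF(N)e^{-\delta^3N/2}.
\]
For $N>T$ we have $F(N)\le F(M)$, so the sum over $N>T$ is at most $CF(M)e^{-\delta^3T/4}$. Choose $\varepsilon$ with $\beta^{2\varepsilon}\ge e^{-\delta^3/8}$. Then $\beta^M\ge e^{-\delta^3T/8}$, and the claim follows.
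\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Put $T=\sqrt{m/(4\log m)}$. If $C_0$ is large, then $m\ge C_0K^2\log K$ implies $\varepsilon T\ge K+1$, and $m$ exceeds any prescribed constant. Choose $M$ as in Lemma~\ref{lem:est}(c), and let $r$ be the odd member of $\{m,m+1\}$. Since $r/M^2\le C\log m$, Lemma~\ref{lem:est}(b) gives
\[
W_r(M,1)/r\ge m^{-C}F(M)\beta^M .
\]
By Lemma~\ref{lem:est}(c), the terms with more than $T$ voters therefore contribute at most $\frac14W_r(M,1)/r$ to each of $U_m$ and $V_{m+1}$.

Let $m$ be odd. These terms contribute at most $\frac14U_m$ to $V_{m+1}$, as $M\le m$. All terms of $V_{m+1}$ have an even lead, so Lemma~\ref{lem:est}(a) applies to them. For those with at most $T$ voters, $\rho\le4KT/m\le1/\log m\le\frac14$. Hence $V_{m+1}\le\frac12U_m$ and $\Delta_m>0$.

Let $m$ be even. The terms with $N>T$ contribute at most $\frac14V_{m+1}$ to $U_m$. For even $N$ with $4\le N\le T$, Lemma~\ref{lem:est}(b) and $F(N)\le KF(N-1)$ give
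\[
\frac{\sum_dW_m(N,d)/N}{W_{m+1}(N-1,1)/(m+1)}
\le CKm^2\sum_{d\ge2}d\,e^{\theta d-m(d^2-2)/(2N^2)}
\le CKm^2\sum_{d\ge2}d\Big(\frac{e^\theta}{m^2}\Big)^d .
\]
Here we used $d^2-2\ge d$ and $m/N^2\ge4\log m$. Since $K\le m$, the last expression is at most $C/m\le\frac14$. Summing over $N$ gives $U_m\le\frac12V_{m+1}$ and $\Delta_m<0$.
\end{proof}

From here to the end of the proof of Theorem~\ref{thm:range}, let $F=\Po_n$ and $\nu=\beta n$. We have
\begin{equation}\label{eq:tilt}
F(N)\beta^N=e^{\nu-n}\Po_\nu(N),\qquad \sum_{N>8n}NF(N)=O(e^{-n}),
\end{equation}
the latter because $n^N/N!\le(en/N)^N$. In particular, the terms $W_m(N,d)$ with $N>8n$ sum to $O(e^{-n})$.

We scale by $x=N/n$, $y=d/n$ and $s=m/n$. Let $I(u)=u\artanh u+\frac12\log(1-u^2)$, with $I(1)=\log2$. For $x>0$ and $0\le y\le\min\{x,s\}$, define
\begin{align*}
\phi(x,y,s)={}&x\log\frac{\beta e}x+\theta y-xI\Big(\frac yx\Big)-sI\Big(\frac ys\Big)\\
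&+\frac{s-y}2\log\Big(1+\frac yx\Big)+\frac{s+y}2\log\Big(1-\frac yx\Big),
\end{align*}
where $sI(y/s)=0$ if $s=0$. This function is continuous with values in $[-\infty,\infty)$. By Stirling's formula, uniformly over admissible pairs with $x\le8$ and bounded $s$,
\begin{equation}\label{eq:LD}
W_m(N,d)=\exp\big(-n+n\phi(x,y,s)+O(\log n)\big).
\end{equation}
In the interior of the domain,
\begin{align*}
\phi_x&=\log\frac\beta{\sqrt{x^2-y^2}}+\frac{s-y}{2(x+y)}+\frac{s+y}{2(x-y)}-\frac sx,\\
\phi_y&=\theta-2\artanh\frac yx-\artanh\frac ys+\frac{s-y}{2(x+y)}-\frac{s+y}{2(x-y)},\\
\phi_s&=\frac12\log\frac{1-y^2/x^2}{1-y^2/s^2}.
\end{align*}
Let $\Phi(s)$ be the supremum of $\phi(\cdot,\cdot,s)$, and let $\mathcal M(s)$ be the set of maximizers. The next lemma locates the maximizers without requiring them to be unique for every $s$.

\begin{lemma}\label{lem:phi}
We have $\beta<\lambda<1$. For every $s\ge0$, the set $\mathcal M(s)$ is nonempty and compact, and $\beta\le\Phi(s)\le\lambda$. Moreover:
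\begin{enumerate}
\item[(a)] $\mathcal M(0)=\{(\beta,0)\}$. For $s>0$, every maximizer has $0<y<\min\{x,s\}$.
\item[(b)] Every maximizer has $x>s$ if $0<s<\lambda$, and $x<s$ if $s>\lambda$.
\item[(c)] $\Phi(\lambda)=\lambda$ and $\mathcal M(\lambda)=\{(\lambda,\lambda\tanh t)\}$. The Hessian in $(x,y)$ is negative definite at this point.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<y<x$, the derivative $\phi_s$ has the sign of $x-s$. Hence
\begin{equation}\label{eq:envelope}
\phi(x,y,s)\le\phi(x,y,x)=x\log\frac{\beta e}x+x\,\psi\Big(\frac yx\Big),
\end{equation}
where $\psi(u)=\theta u-I(u)-2u\artanh u$. The inequality is trivial for $y=0$ and $y=x$. We compute
\[
\psi'(u)=\theta-3\artanh u-\frac{2u}{1-u^2}.
\]
So $\psi''<0$, and $\psi$ is maximal at $u_*=\tanh t$, with
\[
\psi(u_*)=2\sinh^2t+\log\cosh t=\log(\lambda/\beta).
\]
This value is positive and is smaller than $\max_u(\theta u-I(u))=\log\cosh\theta$. Thus $\beta<\lambda<1$.

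It follows that $\phi(x,y,s)\le H(x):=x\log(\lambda e/x)\le\lambda$, and that $\phi(s,u_*s,s)=H(s)$. The function $H$ increases strictly up to $\lambda$ and decreases strictly afterwards. We have $\phi(\beta,0,s)=\beta$, whereas $H(x)\le\beta/2$ outside some interval $[x_0,8]$ with $x_0>0$. This proves the bounds on $\Phi$ and the existence and compactness of the set of maximizers.

(a) The case $s=0$ is immediate. For $s>0$, we have $\phi_y=\theta>0$ at $y=0$, and $\phi=-\infty$ at $y=x$. If $s<x$, then $\phi_y\to-\infty$ as $y\uparrow s$.

(b) Let $0<s<\lambda$. A point with $x<s$ has value at most $H(x)<H(s)$, so it is not a maximizer. Among points with $x=s$, only $(s,u_*s)$ attains $H(s)$. The smooth function $x\mapsto\phi(x,u_*x,s)$ touches $H$ from below at $x=s$, so its derivative there is $H'(s)\ne0$. Hence this point is not a maximizer either. For $s>\lambda$, the same argument excludes $x\ge s$.

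(c) The right-hand side of \eqref{eq:envelope} equals $H(x)-x(\psi(u_*)-\psi(y/x))$. It reaches $\lambda$ only at $(\lambda,\lambda u_*)$, where it agrees with $\phi(\cdot,\cdot,\lambda)$. It falls off quadratically around this point, since $H''<0$ and $\psi''<0$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $n\to\infty$ along a sequence, with $m\ge1$ and $m/n\to s_0<\infty$. For any open neighborhood $\mathcal O$ of $\mathcal M(s_0)$, the terms with $(N/n,d/n)\notin\mathcal O$ form an exponentially small fraction of $U_m$ and of $V_m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:phi}(a), some scaled admissible pairs converge to a maximizer; for $s_0=0$, take $d\in\{1,2\}$. By \eqref{eq:LD}, both sums are at least $e^{-n+n\Phi(s_0)-o(n)}$.

The terms with $x>8$ sum to $O(e^{-n})$, and there are $O(n^2)$ other terms. Those with $x<x_0$ have $\phi\le\beta/2$. On the rest of the complement of $\mathcal O$, continuity and compactness keep $\phi$ a fixed amount below $\Phi(s_0)$ for large $n$. Since $\Phi(s_0)\ge\beta$, the claim follows from \eqref{eq:LD}.
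\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
We have $\Delta_0=-V_1<0$. For $m\ge1$, put $r_m=V_{m+1}/U_m$, so that $\Delta_m$ has the sign of $1-r_m$. Fix $C_2\ge2$ such that Theorem~\ref{thm:fail} covers all $m\ge C_2n^2\log n$ for large $n$. We treat the remaining $m$ in four steps.

\medskip\noindent\emph{Step 1: $m/n\to s_0<\infty$ with $s_0\ne\lambda$.}
We show that $\Delta_m$ eventually has the sign of $s_0-\lambda$. For Poisson turnout, the first factor in \eqref{eq:rho} equals $n$.

If $s_0=0$, then \eqref{eq:rho} gives $\rho\ge cn/(m+1)$ for scaled pairs near $(\beta,0)$. By Lemma~\ref{lem:conc}, $r_m\to\infty$.

If $s_0>0$, then uniformly near $\mathcal M(s_0)$, the ratio $\rho$ differs by $o(1)$ from
\[
\frac{\beta e^\theta}{s+y}\cdot\frac{x-y}{x+y}\cdot\exp\Big(\frac{s-y}{x+y}-\frac sx\Big)=e^{\phi_x+\phi_y}\sqrt{\frac{x^2-y^2}{s^2-y^2}} .
\]
At a maximizer, $\phi_x=\phi_y=0$. By Lemma~\ref{lem:phi}(b) and compactness, there are $\kappa>0$ and a neighborhood of $\mathcal M(s_0)$ on which, eventually, $\rho\ge1+\kappa$ if $s_0<\lambda$ and $\rho\le1-\kappa$ if $s_0>\lambda$. Lemma~\ref{lem:conc}, applied to $U_m$ and to $V_{m+1}$, gives the claim.

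\medskip\noindent\emph{Step 2: $m/n$ close to $\lambda$.}
By Lemma~\ref{lem:phi}(c), compactness and the implicit function theorem, for $s$ near $\lambda$ there is a unique maximizer $\zeta(s)=(x(s),y(s))$, and it is smooth in $s$. Fix a small closed disc around $\zeta(\lambda)$ on which $\phi$ is smooth and
\[
\phi(\zeta,s)\le\Phi(s)-c|\zeta-\zeta(s)|^2
\]
for these $s$. Multiply the terms of $U_m$ and $V_m$ by a smooth cutoff that is supported in the disc and equals $1$ near its center. By Lemma~\ref{lem:conc} and a subsequence argument, this changes the sums by a relative $O(n^{-2})$, uniformly for $s$ in a small interval around $\lambda$.

On the disc, Stirling's series gives
\[
\frac{W_m(N,d)}N=e^{-n}n^{-3/2}e^{n\phi}\big(a_0+a_1/n+O(n^{-2})\big),
\]
where $a_0>0$ and $a_1$ are smooth functions of $(x,y,s)$. The terms of $V_m$ have the extra factor $x/s$. The scaled admissible pairs in the disc are the points of a translate of $\frac2n\mathbb Z^2$.

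We check that the translate, and hence the parity of $m$, has no effect at this precision. Let $g(\zeta)=a(\zeta,s)e^{n(\phi(\zeta,s)-\Phi(s))}$, with $a$ smooth and supported in the disc. Since $|\nabla_\zeta\phi|\le C|\zeta-\zeta(s)|$, each derivative of $g$ of order $i$ is $O(n^{i/2})$. Six integrations by parts bound the Fourier transform of $g$ at $\frac n2\xi$ by $O(n^{-3}|\xi|^{-6})$ for $\xi\in\mathbb Z^2\setminus\{0\}$. By Poisson summation, the sum of $g$ over any translate of the lattice is
\[
\frac{n^2}4\Big(\int g+O(n^{-3})\Big).
\]
Laplace's method for a unique nondegenerate interior maximum \citep[Chapter~IX]{Wong} gives
\[
\int g=\frac{2\pi\,a(\zeta(s),s)}{n\sqrt{\det\nabla_\zeta^2\phi(\zeta(s),s)}}+\frac{a_2(s)}{n^2}+O(n^{-3}).
\]
The coefficient $a_2$ is a polynomial in derivatives of $a$ and $\phi$ at $\zeta(s)$ and in the inverse square root of this determinant, so it is smooth. The error is uniform, as $s$ ranges over a compact interval.

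Consequently,
\[
U_m=e^{-n}n^{-1/2}e^{n\Phi(s)}\big(\alpha_0(s)+\alpha_1(s)/n+O(n^{-2})\big)
\]
with smooth $\alpha_0>0$ and $\alpha_1$. The sum $V_m$ has an expansion of the same form with leading coefficient $\alpha_0(s)x(s)/s$. Evaluating the latter at $s+1/n$ and applying Taylor's formula, we obtain
\begin{equation}\label{eq:R}
r_m=R(s)+\frac{R_1(s)}n+O(n^{-2}),\qquad R(s)=\frac{x(s)}se^{\Phi'(s)},
\end{equation}
with $R_1$ smooth.

Since $\Phi$ is maximal at $\lambda$ and $x(\lambda)=\lambda$, we have $R(\lambda)=1$. The function $\phi+x\log x$ is homogeneous of degree one, so $x\phi_x+y\phi_y+s\phi_s=\phi-x$. At the maximizer this reads $s\Phi'(s)=\Phi(s)-x(s)$, and differentiation gives $x'(s)=-s\Phi''(s)$. Therefore
\[
R'(\lambda)=\frac{x'(\lambda)}\lambda-\frac1\lambda+\Phi''(\lambda)=-\frac1\lambda .
\]
By \eqref{eq:R}, there is $\eta>0$ such that, for large $n$,
\[
r_{m+1}-r_m\le-\frac1{2\lambda n}+O(n^{-2})<0\qquad\text{whenever } |m/n-\lambda|\le\eta .
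\]
So $r_m$ crosses $1$ exactly once in this range. Let $m_1$ be the first $m$ in the range with $r_m\le1$. By \eqref{eq:R}, $m_1=\lambda n+O(1)$.

\medskip\noindent\emph{Step 3: $m/n\to\infty$ and $m=O(n^2\log n)$.}
Let $U_m^{(d)}$ and $V_m^{(d)}$ be the parts of the sums with lead $d$. Lemma~\ref{lem:est}(a) gives
\begin{equation}\label{eq:split}
V_{m+1}\le V^{(1)}_{m+1}+\frac{4n}mU_m .
\end{equation}
For odd $m$ the first term is absent. Hence $\Delta_m>0$ for every odd $m>4n$.

Put $z=3m/(2\nu^2)=O(\log n)$, and let $J$ be the set of $N$ with $|N-\nu|\le\nu^{2/3}$. The distribution $\Po_\nu$ gives mass $O(e^{-cn^{1/3}})$ to the complement of $J$ and mass $\frac12+o(1)$ to each parity. Let $d\in\{1,2\}$ have the parity of $m$. Uniformly for $N\in J$ of this parity,
\[
b(N,d)\sim\sqrt{\frac2{\pi\nu}},\qquad \tau_m\sim\sqrt{\frac2{\pi m}}\;e^{-d^2z/3}.
\]
By \eqref{eq:W} and \eqref{eq:tilt},
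\begin{equation}\label{eq:lead}
\sum_NW_m(N,d)\sim\frac{e^{\nu-n}}{\pi\sqrt{\nu m}}\,d\sinh(\theta d)\,e^{-d^2z/3}.
\end{equation}
The right-hand side is at least $e^{\nu-n}n^{-C}$. So the terms with $N\notin J$ are indeed negligible, also after each term is divided by $N$. For even $m$, using $\nu\cosh\theta=n$, we conclude that
\begin{equation}\label{eq:Q}
\frac{V^{(1)}_{m+1}}{U^{(2)}_m}\sim\frac\nu m\cdot\frac{\sinh\theta}{2\sinh2\theta}\,e^z=\frac{3e^z}{8nz}.
\end{equation}
If $z\le\frac12\log n$, this tends to zero: it is $O(n/m)$ for $z\le1$ and at most $n^{-1/2}$ for $z>1$. By \eqref{eq:split}, $\Delta_m>0$ in this case.

Every sequence of values of $m/n$ has a subsequence converging in $[0,\infty]$. Steps 1--3 therefore show, for all large $n$, that $\Delta_m<0$ for $m<m_1$, that $\Delta_{m_1}\ge0$, and that $\Delta_m>0$ for $m_1<m\le\frac13\nu^2\log n$.

\medskip\noindent\emph{Step 4: $\frac13\nu^2\log n\le m\le C_2n^2\log n+3$.}
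Now $z\ge\frac12\log n$. Call a pair \emph{central} if $N\in J$ and $d\le\log n$. By Lemma~\ref{lem:est}(b) and \eqref{eq:tilt}, for $N\le8n$,
\[
W_m(N,d)\le e^{\nu-n}\Po_\nu(N)\,d\,e^{\theta d-cd^2\log n}.
\]
Together with \eqref{eq:tilt} and \eqref{eq:lead}, this shows that noncentral pairs form a fraction $O(n^{-3})$ of $U_m$ and of $V_m$.

Let $d_0\in\{1,2\}$ have the parity of $m$. The factors $b(N,d)$, $b(m,d)$ and $(\frac{1-u}{1+u})^{d/2}$ decrease in $d$. Hence, for central pairs and large $n$,
\[
\frac{W_m(N,d)}{W_m(N,d_0)}\le Cd\,e^{\theta d-m(d^2-d_0^2)/(2N^2)}\le Cd\,e^{\theta d-(d^2-d_0^2)z/4}.
\]
Since $z\to\infty$, the central terms with $d>d_0$ are negligible in both sums, even after multiplication by $d^2$. In particular, \eqref{eq:Q} gives
\begin{equation}\label{eq:rQ}
r_m\sim\frac{3e^z}{8nz}\qquad\text{for even } m,
\end{equation}
uniformly in the present range.

It remains to exclude repeated crossings. By \eqref{eq:tau}, uniformly over central pairs,
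\[
\frac{W_{m+2}(N,d)}{W_m(N,d)}=\frac{(m+1)(m+2)}{(m+2)^2-d^2}\Big(1-\frac{d^2}{N^2}\Big)=1-\frac{d^2}{\nu^2}\,(1+o(1)),
\]
because $1/m=o(\nu^{-2})$. Averaging over the terms, for even $m\le C_2n^2\log n$ we get
\[
\frac{U_{m+2}}{U_m}=1-\frac{4+o(1)}{\nu^2},\qquad \frac{V_{m+3}}{V_{m+1}}=1-\frac{1+o(1)}{\nu^2}.
\]
Thus $r_{m+2}>r_m$ for these $m$.

By \eqref{eq:rQ}, $r_m$ tends to zero at the lower end of the range and to infinity at the upper end, along even $m$. Let $m_2$ be the first even $m$ in the range with $r_m\ge1$. The signs for odd $m$ were found after \eqref{eq:split}, and Theorem~\ref{thm:fail} covers all larger $m$. This proves (i)--(iii).

Finally, $r_{m_2-2}<1\le r_{m_2}$ and \eqref{eq:rQ} give $e^z\sim\frac83nz$ at $m_2$. Hence $z\sim\log n$, and so $z=\log(\frac83n\log n)+o(1)$. Since $m_2=\frac23\nu^2z$ and $\nu^2=4pqn^2$, the formula for $m_2$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
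Condition on $N\ge1$ voters, and let $D$ be the number of $A$-voters minus the number of $B$-voters. Suppose $D=k-l>0$. As delegated votes arrive, the lead of $A$ performs a random walk that steps up with probability $k/N$. By the gambler's ruin formula, it ever reaches zero with probability $(l/k)^D$.

For either sign of $D$, alternative $A$ therefore loses with probability at most $e^{-N\chi(D/N)}$, where $\chi(u)=2u\artanh u$ for $u\ge0$ and $\chi(u)=0$ for $u<0$. The function $\chi$ is convex, and its slope at $\tanh t$ is $2t+\sinh2t=\theta-t$. Its tangent there gives
\[
\chi(u)\ge(\theta-t)u-2\sinh^2t .
\]
Given $N$, the probability that $A$ loses is thus at most
\[
e^{2N\sinh^2t}\,\mathbb E\big[e^{-(\theta-t)D}\big]=\Big(e^{2\sinh^2t}\big(pe^{t-\theta}+qe^{\theta-t}\big)\Big)^N=\lambda^N .
\]
This bound is trivial for $N=0$. Averaging over $N$ proves the first claim.

Now let $F=\Po_n$ and $m=\lfloor\lambda n\rfloor$. Choose an admissible pair within a bounded distance of $(\lambda n,\lambda n\tanh t)$. Since $f_m\ge\tau_m/2$, equations \eqref{eq:loss} and \eqref{eq:LD} and Lemma~\ref{lem:phi}(c) give
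\begin{equation}\label{eq:lower}
P_0-P_m\ge W_m(N,d)/d\ge n^{-C}e^{-(1-\lambda)n}.
\end{equation}

By Theorem~\ref{thm:range}, $m_1$ minimizes $P_m$ over $m\le m_2$, and $m_2\ge n^2$ for large $n$. For $m\ge n^2$, Hoeffding's inequality gives $f_m\le e^{-mu^2/2}$, which is at most $e^{-d^2/128}$ if $N\le8n$. By \eqref{eq:loss} and \eqref{eq:tilt},
\[
P_0-P_m\le e^{\nu-n}\sum_{d\ge1}e^{\theta d-d^2/128}+O(e^{-n})=O\big(e^{-(1-\beta)n}\big).
\]
As $\beta<\lambda$, this is smaller than the loss in \eqref{eq:lower} for large $n$. Hence $m_1$ is a global minimizer, and \eqref{eq:lower} gives the lower bound on $1-P_{m_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
(i) We differentiate term by term and use Lemma~\ref{lem:increment} together with $\Po_\mu(m-1)=\frac m\mu\Po_\mu(m)$. This gives
\[
\bar P'(\mu)=\sum_{m\ge0}\Po_\mu(m)\Delta_m=\sum_{m\ge1}\Po_\mu(m)\sum_{N,d}W_m(N,d)\Big(\frac1N-\frac1\mu\Big).
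\]
Only terms with $N>\mu$ are negative. For large $C_1$, Lemma~\ref{lem:est}(c) applies with $T=\mu$ and bounds their total absolute value by $Ce^{-c\mu}F(M)\beta^M$, where $\varepsilon\mu\le M\le\mu/2$.

Among the other terms, keep those with $(N,d)=(M,1)$ and odd $m\le2\mu$. For large $\mu$, these $m$ have total probability at least $\frac14$. By Lemma~\ref{lem:est}(b), they contribute at least $c\mu^{-3}F(M)\beta^M$. This exceeds the negative part when $C_1$ is large.

(ii) By (i), $\bar P'(\mu)>0$ for $\mu\ge2C_1n$. For $0<\mu\le2C_1n$, put $E(\mu)=\mu^{-m_1}e^\mu\bar P'(\mu)$. Then
\[
\mu^{m_1+1}E'(\mu)=\sum_{m\ge0}(m-m_1)\Delta_m\frac{\mu^m}{m!}.
\]
By Theorem~\ref{thm:range}, all terms with $m<m_2$ are nonnegative. The term with $m=0$ is $m_1V_1\ge W_1(3,1)\ge ce^{-n}$. For large $n$, the terms with $m\ge m_2\ge n^2$ have total absolute value at most
\[
\sum_{m\ge n^2}m\Big(\frac{2eC_1}n\Big)^m\le2e^{-n^2}.
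\]
Hence $E$ is strictly increasing on $(0,2C_1n]$. It is negative near zero, because $\Delta_0<0$, and positive at the right endpoint. So $\bar P'$ has exactly one zero $\mu_1$, and it changes sign from negative to positive there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Assume the hypothesis of (i), or $m_A\ge m_2+2$ in (ii). Then the differences $\Delta_i$ are nonzero and alternate in sign for $i\ge m_A-1$. Suppose a pure equilibrium has full majority delegation, and let $m\ge m_A$ agents delegate in it.

No supporter of $A$ gains by abstaining, so $\Delta_{m-1}\ge0$. Hence $\Delta_{m-1}>0$ and $\Delta_m<0$. A supporter of $B$ who delegates would then gain by abstaining, and one who abstains would gain by delegating. Since $m_B\ge1$, this is a contradiction.

If $m_1<m_A<m_2$, then $\Delta_{m_A-1}\ge0$ and $\Delta_{m_A}>0$ by Theorem~\ref{thm:range}. The profile in which all supporters of $A$ delegate and all supporters of $B$ abstain is therefore an equilibrium.
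\end{proof}

\end{document}
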